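\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\hmC}{\hat{\mC}}
\newcommand{\hlambda}{\hat{\lambda}}
\newcommand{\gf}{\nabla f}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\DeclareMathOperator{\tr}{trace}

\title{AN ELEMENTARY PROOF OF THE MONTE CARLO\\ BOUNDS FOR ACTIVE SUBSPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
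Active subspaces are computed in practice from the eigenpairs of an average of sampled gradient outer products. Constantine and Gleich bounded the probability that any one of the computed eigenvalues has a large relative error. Their proof invokes a matrix Bernstein inequality, which rests on Lieb's concavity theorem. We give a short proof from first principles that uses no matrix concentration theorem and neither Lieb's theorem nor the Golden--Thompson inequality. The argument removes one sample and controls the effect by multiplying out a power series. It treats both tails with one calculation and loses nothing in the constants or the dimensional factors. A separate short argument recovers the companion bound in the matrix 2-norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation with many inputs often responds mainly to a few linear combinations of them. Active subspace methods look for these combinations among the leading eigenvectors of the second moment matrix of the gradient, and they use its eigenvalues to decide how many to keep. The matrix has to be estimated from samples, and each sample costs a simulation. One therefore wants to know how quickly the estimated eigenvalues become reliable.

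The main theorem of Constantine and Gleich~\cite[Theorem 3.1]{CG} answers this question for every function with a bounded gradient. Its statement is elementary, but the proof passes through the general theory of sums of random matrices. The samples here have rank one and are identically distributed, and we show that these two facts make that theory unnecessary. Rank one turns products of noncommuting matrices into products of scalars. Identical distribution lets one sample stand for all of them. From matrix analysis we need only the spectral theorem and the min-max principle.

Section~\ref{sec:asm} gives the setting and compares the argument with earlier ones. Section~\ref{sec:comp} proves the theorem. Section~\ref{sec:norm}, which that proof does not use, treats the norm estimate behind the subspace bounds in~\cite{CG}.

\paragraph{Notation}
Vectors and matrices are real and set in bold, and hats mark sample estimates. All norms are 2-norms. The eigenvalues of a symmetric matrix are listed in decreasing order, and $\mA\preceq\mB$ says that $\mB-\mA$ is positive semidefinite.

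\section{Active subspaces}
\label{sec:asm}

Let $\rho$ be a probability density on $\mathcal{X}\subseteq\mathbb{R}^m$, and let $f:\mathcal{X}\to\mathbb{R}$ be differentiable. The matrix
\begin{equation}
\mC \;=\; \int (\gf)(\gf)^T\rho\,d\vx
\end{equation}
has eigenvalues $\lambda_1\ge\cdots\ge\lambda_m\ge0$ with orthonormal eigenvectors $\vw_1,\dots,\vw_m$. The span of $\vw_1,\dots,\vw_n$ is the $n$-dimensional \emph{active subspace}.

\subsection{Related literature}

The proof in~\cite{CG} applies an eigenvalue Bernstein inequality of Gittens and Tropp~\cite{GT}, which builds on Tropp's use of Lieb's theorem~\cite{Tropp12}. Later treatments of active subspaces~\cite{HIS,Tropp26} also rely on matrix concentration inequalities.

The shortest earlier route we know is to restrict to an invariant subspace of $\mC$ and run the Chernoff argument of Ahlswede and Winter~\cite{AW}; see also Oliveira~\cite{Oliveira} for rank-one sums. That argument bounds the matrix moment generating function of a summand and then applies the Golden--Thompson inequality once per sample. The difficulty lies in that inequality, whose usual proof combines the Lie product formula with an inductive trace inequality for powers of a product~\cite{FT}. Kumar and Meka~\cite{KM} give recent trace inequalities of the same type. The proof below replaces these steps with Lemma~\ref{lem:key} and one displayed calculation.

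Other approaches also avoid both Lieb's theorem and Golden--Thompson. Mackey, Jordan, Chen, Farrell, and Tropp~\cite{MJCFT} derive differential inequalities from exchangeable pairs and a mean value trace inequality. Their Bernstein bound gives $3+2\varepsilon$ in place of the $4$ in \eqref{eq:upper}. Tropp~\cite{Tropp15} bounds expected norms by symmetrization and a matrix Khintchine inequality. Boedihardjo~\cite{Boedihardjo} bounds trace moments, and hence upper tails, by expanding a power and applying the Schatten--H\"older and Araki--Lieb--Thirring inequalities to each term.

We borrow several ideas. The trace exponential comes from~\cite{AW}, and the reduction by the min-max principle comes from~\cite{GT}. The termwise estimate in Lemma~\ref{lem:key} is the rank-one case of \cite[Lemma 2.4]{Boedihardjo}; we observe that it needs only Chebyshev's sum inequality. The differential inequality is a matrix form of the scalar size-bias argument of Ghosh and Goldstein~\cite{GG} and Arratia and Baxendale~\cite{AB}, in the spirit of~\cite{MJCFT}. Our contribution is the resulting proof. The bounds themselves are known.

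\section{Computing active subspaces}
\label{sec:comp}

Take independent points $\vx_1,\dots,\vx_N$ with density $\rho$, write $\gf_j=\gf(\vx_j)$, and form
\begin{equation}
\hmC \;=\; \frac1N\sum_{j=1}^N(\gf_j)(\gf_j)^T.
\end{equation}
Let $\hlambda_1\ge\cdots\ge\hlambda_m$ be the eigenvalues of $\hmC$.

\begin{theorem}
\label{thm:main}
Suppose $\|\gf\|\le L$ on $\mathcal{X}$, where $L>0$. For $1\le k\le m$ and $0<\varepsilon\le1$,
\begin{align}
\Prob{\hlambda_k\ge(1+\varepsilon)\lambda_k}
&\;\le\;(m-k+1)\exp\left(\frac{-N\lambda_k\varepsilon^2}{4L^2}\right),
\label{eq:upper}\\
\Prob{\hlambda_k\le(1-\varepsilon)\lambda_k}
&\;\le\;k\exp\left(\frac{-N\lambda_k\varepsilon^2}{4L^2}\right).
\label{eq:lower}
\end{align}
\end{theorem}

This contains \cite[Theorem 3.1]{CG}. The upper estimate there is \eqref{eq:upper}, and the lower estimate is \eqref{eq:lower} weakened by a factor $\lambda_k/\lambda_1\le1$ in the exponent. (The stronger form also follows from \cite[Theorem 4.1]{GT}.)

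We need one lemma. It says that, as measured along $\vv$, adding $\vv\vv^T$ to an exponent has no more effect than adding the identity.

\begin{lemma}
\label{lem:key}
Let $\mA$ be symmetric and $\|\vv\|\le1$. For $t\ge0$,
\begin{equation}
\vv^Te^{\mA+t\vv\vv^T}\vv\;\le\;e^t\,\vv^Te^{\mA}\vv.
\end{equation}
For $t\le0$ the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $t\ge0$. Adding $c\mI$ to $\mA$ multiplies both sides by $e^c$, so we may assume that the eigenvalues $\alpha_i$ of $\mA$ are nonnegative. Put $a_r=\vv^T\mA^r\vv=\sum_i v_i^2\alpha_i^r$, where the $v_i$ are the coordinates of $\vv$ in an orthonormal eigenbasis. Then $a_ra_s\le a_{r+s}$ for all integers $r,s\ge0$, because $a_0\le1$ and
\[
a_0a_{r+s}-a_ra_s\;=\;\sum_{i<j}v_i^2v_j^2(\alpha_i^r-\alpha_j^r)(\alpha_i^s-\alpha_j^s)\;\ge\;0.
\]
Multiply out $\vv^T(\mA+t\vv\vv^T)^p\vv$. A term that takes $t\vv\vv^T$ from $\ell$ of the $p$ factors equals $t^\ell a_{r_0}\cdots a_{r_\ell}$ with $r_0+\cdots+r_\ell=p-\ell$, so it is at most $t^\ell a_{p-\ell}$. Hence
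\[
\vv^T(\mA+t\vv\vv^T)^p\vv\;\le\;\sum_{\ell=0}^p\binom{p}{\ell}t^\ell a_{p-\ell}\;=\;\vv^T(\mA+t\mI)^p\vv.
\]
Divide by $p!$ and sum over $p\ge0$. For $t\le0$, apply the case just proved with $\mA+t\vv\vv^T$ and $-t$ in place of $\mA$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \eqref{eq:upper}, let $\mU=[\vw_k\,\cdots\,\vw_m]$, which has $d=m-k+1$ columns, and consider $t\ge0$. Define
\[
\vv_j=\frac{\mU^T\gf_j}{L},\qquad
\mS=\sum_{j=1}^N\vv_j\vv_j^T=\frac{N}{L^2}\,\mU^T\hmC\mU,\qquad
\mu=\frac{N\lambda_k}{L^2}.
\]
Then $\|\vv_j\|\le1$ and $\E[\mS]\preceq\mu\mI$. Let $\phi(t)=\E\tr e^{t\mS}$, which we may differentiate under the expectation because $\mS$ is bounded. With $\mT=\mS-\vv_N\vv_N^T$,
\begin{equation}
\label{eq:chain}
\begin{aligned}
\phi'(t)=\E\tr(\mS e^{t\mS})
&=N\,\E\big[\vv_N^Te^{t\mS}\vv_N\big] &&\text{(symmetry of the samples)}\\
&\le Ne^t\,\E\big[\vv_N^Te^{t\mT}\vv_N\big] &&\text{(Lemma~\ref{lem:key} with $\mA=t\mT$)}\\
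&=e^t\,\E\tr\big(\E[\mS]\,e^{t\mT}\big) &&\text{($\vv_N$ is independent of $\mT$)}\\
&\le\mu e^t\,\E\tr e^{t\mT} &&\text{($\E[\mS]\preceq\mu\mI$)}\\
&\le\mu e^t\,\phi(t).
\end{aligned}
\end{equation}
The last step holds because $\mT\preceq\mS$, so by the min-max principle each eigenvalue of $\mT$ is at most the corresponding eigenvalue of $\mS$. The same principle gives $\hlambda_k\le\lambda_{\max}(\mU^T\hmC\mU)$. This yields the first inequality in
\begin{equation}
\label{eq:mgf}
\E\exp\big(tN\hlambda_k/L^2\big)\;\le\;\phi(t)\;\le\;d\exp\big(\mu(e^t-1)\big),
\end{equation}
and the second follows by integrating $(\log\phi)'\le\mu e^t$ with $\phi(0)=d$.

For \eqref{eq:lower}, use the same definitions with $\mU=[\vw_1\,\cdots\,\vw_k]$, $d=k$, and $t\le0$. Now $\E[\mS]\succeq\mu\mI$, and all three inequalities in \eqref{eq:chain} reverse. Integrating over $[t,0]$ and using $\hlambda_k\ge\lambda_{\min}(\mU^T\hmC\mU)$, we obtain \eqref{eq:mgf} again.

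Finally, take $t=\varepsilon/2$ for \eqref{eq:upper} and $t=-\varepsilon/2$ for \eqref{eq:lower}. In either case the event in question implies $tN\hlambda_k/L^2\ge\mu(t+\varepsilon^2/2)$. By Markov's inequality and \eqref{eq:mgf}, its probability is at most
\[
d\exp\big(\mu(e^t-1-t-\varepsilon^2/2)\big)\;\le\;d\exp(-\mu\varepsilon^2/4),
\]
since $e^t-1-t\le t^2$ for $|t|\le1$.
\end{proof}

Adding \eqref{eq:upper} and \eqref{eq:lower} gives a sufficient number of samples, which implies \cite[Corollary 3.3]{CG}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\lambda_k>0$ and $0<\delta<1$. If
\begin{equation}
N\;\ge\;\frac{4L^2}{\lambda_k\varepsilon^2}\,\log\frac{m+1}{\delta},
\end{equation}
then $|\hlambda_k-\lambda_k|\le\varepsilon\lambda_k$ with probability at least $1-\delta$.
\end{corollary}

\subsection{The error in norm}
\label{sec:norm}

The proof of the main theorem is complete. The analysis in~\cite{CG} has one other probabilistic ingredient, its Theorem 3.5, which is combined there with deterministic perturbation theory to control the estimated subspace. It too has a direct proof with the original constants.

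\begin{theorem}
\label{thm:norm}
Suppose $\|\gf\|\le L$ on $\mathcal{X}$ and $\nu^2=\big\|\E\big[(\gf_1\gf_1^T-\mC)^2\big]\big\|>0$. For $\varepsilon>0$,
\begin{equation}
\Prob{\|\hmC-\mC\|\ge\varepsilon\lambda_1}\;\le\;
2m\exp\left(-\frac{3N}{8}\min\left(\frac{\lambda_1^2\varepsilon^2}{\nu^2},\,\frac{\lambda_1\varepsilon}{L^2}\right)\right).
\end{equation}
\end{theorem}

Centered samples need not have rank one, so we use the next lemma in place of Lemma~\ref{lem:key}. Its proof applies a classical estimate for the derivative of the exponential twice; compare the mean value trace inequality in~\cite{MJCFT}.

\begin{lemma}
\label{lem:taylor}
Let $\mA$ and $\mY$ be symmetric with $\|\mY\|\le1$. For $t\ge0$,
\begin{equation}
\tr e^{\mA+t\mY}\;\le\;\tr e^{\mA}+t\tr(\mY e^{\mA})+(e^t-1-t)\tr(\mY^2e^{\mA}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mM=\mA+t\mY$. At a given $t$, choose an orthonormal basis in which $\mM=\operatorname{diag}(\alpha_i)$. Termwise differentiation of the power series shows that $\frac{d}{dt}e^{\mM}$ has entries $Y_{ij}D_{ij}$, where $D_{ij}=(e^{\alpha_i}-e^{\alpha_j})/(\alpha_i-\alpha_j)$, read as $e^{\alpha_i}$ when $\alpha_i=\alpha_j$. This is the mean of the exponential between $\alpha_i$ and $\alpha_j$, so convexity gives $0\le D_{ij}\le(e^{\alpha_i}+e^{\alpha_j})/2$. For any fixed symmetric $\mB$, it follows that
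\begin{align*}
\frac{d}{dt}\tr(\mB e^{\mM})=\sum_{i,j}B_{ij}Y_{ij}D_{ij}
&\le\sum_{i,j}\frac{B_{ij}^2+Y_{ij}^2}{2}\cdot\frac{e^{\alpha_i}+e^{\alpha_j}}{2}\\
&=\tfrac12\tr\big((\mB^2+\mY^2)e^{\mM}\big).
\end{align*}
Let $F(t)=\tr e^{\mM}$ and $h(t)=\tr(\mY^2e^{\mM})$. Since $F'(t)=\tr(\mY e^{\mM})$, the choice $\mB=\mY$ gives $F''\le h$. Since $\mY^4\preceq\mY^2$, the choice $\mB=\mY^2$ gives $h'\le h$. Thus $F''(t)\le e^th(0)$, and two integrations finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $\mY_j=(\gf_j\gf_j^T-\mC)/L^2$, $\sigma^2=\nu^2/L^4$, and $\tau=\lambda_1\varepsilon/L^2$. Each $\mY_j$ is a difference of two matrices lying between $\bm{0}$ and $\mI$, so $\|\mY_j\|\le1$. Also $\E[\mY_j]=\bm{0}$ and $\E[\mY_j^2]\preceq\sigma^2\mI$. We remove the summands one at a time, as in~\cite{AW}, by applying Lemma~\ref{lem:taylor} with $\mA=t\sum_{i<j}\mY_i$ and $\mY=\mY_j$ and averaging over $\mY_j$. For $0\le t\le3/4$ this gives
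\[
\E\tr e^{t\sum_j\mY_j}\;\le\;m\big(1+\sigma^2(e^t-1-t)\big)^N\;\le\;m\exp(2N\sigma^2t^2/3),
\]
where we used $e^t-1-t\le(t^2/2)\sum_{r\ge0}(t/3)^r\le2t^2/3$. Take $t=\frac34\min(\tau/\sigma^2,1)$, so that $2\sigma^2t/3\le\tau/2$. By Markov's inequality,
\[
\Prob{\lambda_{\max}\Big(\sum_j\mY_j\Big)\ge N\tau}\;\le\;m\,e^{-Nt\tau/2}
\;=\;m\exp\left(-\frac{3N}{8}\min\left(\frac{\tau^2}{\sigma^2},\,\tau\right)\right).
\]
The same bound holds for the matrices $-\mY_j$, and adding the two proves the claim.
\end{proof}

\section{Summary and conclusions}

The Monte Carlo eigenvalue bounds for active subspaces follow from one observation: the quantity $\vv^Te^{\mA+t\vv\vv^T}\vv$ grows no faster than $e^t$. Applied to a single gradient sample, it gives a differential inequality for the expected trace exponential, and the remaining steps are those of the scalar Chernoff bound. This proves both tails of the theorem of Constantine and Gleich for every eigenvalue, under their hypothesis and over their whole range of $\varepsilon$. Together with Section~\ref{sec:norm}, it removes the need for either matrix Bernstein inequality quoted in their analysis.

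\end{document}
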